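# Encoding invariant barrier certificates with multipliers: exponential lower bounds on the template degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The invariant barrier-certificate condition of Wang, Chen, Xue, Zhan and Katoen characterizes inductive invariance through higher-order Lie derivatives. For synthesis, they give a sufficient condition with one sum-of-squares (SOS) constraint per order. We show that this encoding can require templates of exponential degree, whatever the multipliers. For every even $d\ge2$ and $n\ge3$, we give a safety problem of degree $d$ in $\mathbb R^n$ on which the first-order constraint accepts an affine certificate, while the least degree accepted by the full encoding is exactly $d^{n-1}$. Deleting the higher-order constraints does not close the gap to invariance. A quartic system has a cubic invariant barrier certificate, but needs degree $2^{n-2}$ under the scalar and vector comparison conditions. The first bound is optimal in terms of the completeness threshold $N$: on a compact domain, and with bounded rather than polynomial multipliers, degree $\deg B+(d-1)N$ always suffices to replace an invariant barrier certificate $B$. The lower bounds are unconditional. The examples are safe, but not robustly safe.

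**Keywords:** barrier certificates, inductive invariants, Lie derivatives, sums of squares, degree lower bounds

## 1. Introduction

Proving that a hybrid system never reaches an unsafe state requires reasoning about differential equations whose solutions are rarely available. A *barrier certificate* [2] avoids the solutions. It is a function $B$ whose zero sub-level set contains the initial states, excludes the unsafe ones, and cannot be left by the flow.

Most synthesis methods enforce the last property through an inequality such as $\mathcal LB\le vB$, where $\mathcal L$ is the Lie derivative and $v$ is a *multiplier* [2–7]. Wang et al. [1] start instead from an exact characterization of invariance [8]. It consults higher derivatives, up to a threshold $N_{B,f}$, wherever the flow is tangent to $\{B=0\}$. They obtain bilinear matrix inequalities (BMIs) from the sufficient condition

$$-\mathcal L^iB+\sum_{j<i}v_{i,j}\,\mathcal L^jB\ \text{ is SOS},\qquad 1\le i\le N_{B,f}. \tag{1}$$

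How much of the strength of the exact condition survives in (1)? Exhibiting one rejected certificate does not answer this, since the synthesizer may find another. The loss should be measured by the least degree of *any* accepted certificate for the same safety problem. We show that this loss can be exponential in the dimension.

Our contributions are as follows.

- We show that (1) accepts no certificate with a tangency of finite order, which is the situation that higher derivatives are meant to resolve (Theorem 1).
- For even $d$, we give problems of degree $d$ in $\mathbb R^n$ on which the constraints with $i\ge2$ raise the least degree from $1$ to exactly $d^{n-1}$ (Theorem 2). An exponential gap persists when the initial and unsafe sets are unit balls (Theorem 3).
- We give quartic systems with a cubic invariant barrier certificate on which the constraint with $i=1$ already needs degree $2^{n-2}$. This bound also holds for vector certificates with any number of components (Theorem 4).
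- We prove that, on a compact domain and with bounded multipliers, a constant linear combination of $B,\dots,\mathcal L^{N_{B,f}}B$ always satisfies the inequalities behind (1) (Theorem 5). Theorem 2 attains the resulting degree bound exactly.

The lower bounds use only that the multipliers are bounded on a fixed box. Larger multiplier degrees, a better BMI solver, or an exact nonnegativity test in place of SOS therefore cannot avoid them. They do not apply to the other route in [1], which generates candidates from a necessary condition and checks them symbolically.

*Paper structure.* Section 2 works through the smallest example. Section 3 fixes the notions of certificate. Section 4 treats the higher-order constraints, and Section 5 the first-order constraint alone. Section 6 proves the upper bound. Section 7 discusses related work, and Section 8 concludes.

## 2. A bird's-eye view

**Example 1.** Consider
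$$\dot x_1=0,\qquad \dot x_2=x_1^2,\qquad \dot z=z-x_2^2 .$$
The initial set is $\{z\le0\}$, and the unsafe set is the unit ball around $(0,0,3)$.

**1) The first-order constraint proves safety.** For $B=z$ we have $-\mathcal LB+B=x_2^2$, a square.

**2) The second-order constraint rejects this proof.** Here $N_{B,f}=3$. On the line $x_1=1$, $z=0$, the polynomial in (1) for $i=2$ equals $2x_2+(1-v_{2,1})x_2^2$. It is negative for small $x_2<0$, whatever $v_{2,1}$ is.

**3) No certificate of degree at most three does better.** For small $\xi>0$, the state $(\xi,0,0)$ is initial, while the trajectory from $(\xi,0,3\xi^4)$ reaches the unsafe set. Any certificate $P$ thus satisfies $P(\xi,0,0)=O(\xi^4)$. If $\deg P\le3$, then $P$ vanishes on the $x_1$-axis. We will see that it then has a tangency there, and is rejected as well.

**4) Degree four suffices.** The polynomial $z-\frac12x_2^2-\frac12x_1^2x_2-\frac14x_1^4$ is accepted.

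Each further equation $\dot x_{i+1}=x_i^2$ doubles the exponent in step 3, while the system stays quadratic.

## 3. Mathematical foundations

**Safety problems.** A safety problem consists of a polynomial system $\dot x=f(x)$ on $\mathbb R^n$, an initial set $\mathcal X_0=\{\mathcal I\le0\}$ and an unsafe set $\mathcal X_u=\{\mathcal U\le0\}$, where $\mathcal I,\mathcal U$ are polynomials. Its degree is $\deg f$. Trajectories are taken on their maximal intervals of existence and are analytic in time. A set is *invariant* if no trajectory leaves it in forward time.

We write $\mathcal LB=\langle\nabla B,f\rangle$, so $\deg\mathcal LB\le\deg B+\deg f-1$. The *completeness threshold* $N_{B,f}$ is the least $N\ge1$ such that $\mathcal L^{N+1}B$ lies in the ideal generated by $B,\dots,\mathcal L^NB$. By the product rule, that ideal contains all Lie derivatives of $B$.

**Definition 1 (Invariant barrier certificate [1]).** A polynomial $B$ is an *invariant barrier certificate* if $B\le0$ on $\mathcal X_0$, $B>0$ on $\mathcal X_u$, and for $1\le i\le N_{B,f}$ we have $\mathcal L^iB\le0$ at all common real zeros of $B,\dots,\mathcal L^{i-1}B$.

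The last requirement holds if and only if $\{B\le0\}$ is invariant; see [8] and [1, Section 4.1].

**The encoding.** Let $\Sigma$ denote the set of SOS polynomials.

**Definition 2 (SOS certificate [1, Section 4.2]).** A polynomial $B$ is an *SOS certificate* if (1) holds for some polynomials $v_{i,j}$, and
$$-B+\sigma\mathcal I\in\Sigma,\qquad B+\sigma'\mathcal U-\epsilon\in\Sigma$$
for some $\sigma,\sigma'\in\Sigma$ and $\epsilon>0$. It is a *first-order SOS certificate* if (1) is required only for $i=1$.

We use one case of Putinar's theorem [9]: if $\mathcal U=\|x-a\|^2-1$ and a polynomial $p$ is positive on $\{\mathcal U\le0\}$, then $p+\sigma'\mathcal U\in\Sigma$ for some $\sigma'\in\Sigma$.

**Two relaxations.** Our lower bounds hold for wider classes of certificates. Let $\mathcal X\subset\mathbb R^n$ be compact.

**Definition 3 (Multiplier certificate).** A polynomial $P$ is a *multiplier certificate on $\mathcal X$* if $P\le0$ on $\mathcal X_0\cap\mathcal X$, $P>0$ on $\mathcal X_u\cap\mathcal X$, and for every $i\ge1$ there is a constant $C_i$ with

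$$\mathcal L^iP\le C_i\sum_{j<i}|\mathcal L^jP|\quad\text{on }\mathcal X. \tag{2}$$

Condition (2) says that the expressions in (1) are nonnegative on $\mathcal X$ for some bounded functions $v_{i,j}$.

**Definition 4 (Comparison certificate).** Let $P_1,\dots,P_r$ be polynomials and $S=\{x\in\mathcal X: P_k(x)\le0\text{ for all }k\}$. They form a *comparison certificate on $\mathcal X$* if

1. $\mathcal X_0\cap\mathcal X\subseteq S$ and $S\cap\mathcal X_u=\emptyset$;
2. no trajectory leaves $S$ while it stays in $\mathcal X$;
3. for some constant $C$, we have $\mathcal LP_k\le C|P_k|$ on $S$ for every $k$.

The degree of the certificate is $\max_k\deg P_k$.

Definition 4 covers $\mathcal LB\le vB$ with zero, constant or polynomial $v$ [2, 3, 5, 6]. It covers $\mathcal LB\le\omega(B)$ for locally Lipschitz $\omega$ with $\omega(0)\le0$ [4] and, by compactness, the strict condition $B=0\Rightarrow\mathcal LB<0$. It also covers vector certificates $\mathcal LP_k\le\sum_jG_{kj}P_j$ with bounded $G$ and $G_{kj}\ge0$ for $j\ne k$ [7], because the off-diagonal terms are nonpositive on $S$.

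**Lemma 1 (Inclusions).** *Every SOS certificate is a multiplier certificate on $\mathcal X$. Every multiplier certificate on $\mathcal X$, and every first-order SOS certificate, is a comparison certificate on $\mathcal X$.*

*Proof.* Polynomials are bounded on $\mathcal X$. So (2) follows from (1) for $i\le N_{B,f}$, and from ideal membership for larger $i$.

In the second claim, both kinds of certificate satisfy $\mathcal LP\le C|P|$ on $\mathcal X$. If $P$ passed from a nonpositive to a positive value along a trajectory in $\mathcal X$, Grönwall's inequality, applied from the last preceding zero, would give a contradiction. ∎

We will repeatedly use a consequence of Definition 4: *if the trajectory from a state reaches $\mathcal X_u$ within $\mathcal X$, then some $P_k$ is positive at that state.*

## 4. The cost of the higher-order constraints

### 4.1. The encoding excludes tangencies

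By Lemma 1, the constraint with $i=1$ already guarantees invariance. The remaining constraints can only discard certificates, and they discard all those with a tangency of finite order.

**Theorem 1 (No finite tangency).** *Let $P$ satisfy (2) for $i=1,2$, and let $p$ be an interior point of $\mathcal X$ with $P(p)=\mathcal LP(p)=0$. Then $P$ vanishes on the whole trajectory through $p$.*

*Proof.* Let $\beta(t)$ be the value of $P$ along the trajectory, with $t=0$ at $p$. If $\beta\not\equiv0$, then $\beta(t)=at^k+O(t^{k+1})$ with $a\ne0$ and $k\ge2$.

If $k$ is even, then $\beta'$ is positive on one side of $0$, and $|\beta'|/|\beta|\to\infty$ as $t\to0$. This contradicts (2) for $i=1$. If $k$ is odd, then $\beta''$ is positive on one side of $0$, and $|\beta''|/(|\beta|+|\beta'|)\to\infty$. This contradicts (2) for $i=2$. ∎

### 4.2. A chain of integrators

For $m\ge2$ and even $d\ge2$, consider

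$$\dot x_1=0,\qquad \dot x_{i+1}=x_i^d\quad(1\le i<m). \tag{3}$$

Put
$$g=x_m^d,\qquad D=d^m,\qquad N=\frac{D-1}{d-1}.$$
Let $\gamma(\xi,t)$ be the solution of (3) that starts at $\xi e_1=(\xi,0,\dots,0)$.

**Lemma 2 (Properties of the chain).**

1. *The components of $\gamma$ are polynomials in $(\xi,t)$ divisible by $\xi$, and $g(\gamma(\xi,t))=c\,\xi^Dt^{N-1}$ with $c>0$.*
2. *Let $M=(N-1)/2$ and $h_j=\mathcal L^j(x_m^{d/2})$. Then $h_{M+1}=0$ and $\mathcal L^Ng=0$.*
3. *For each $\lambda>0$ there is a polynomial $\psi_\lambda$ of degree at most $D$ with $\mathcal L\psi_\lambda=\lambda\psi_\lambda-g$. It is a positive definite quadratic form in $h_0,\dots,h_M$.*

*Proof.* Let $r_1=0$ and $r_{i+1}=dr_i+1$, so that $dr_m=N-1$. Successive integration gives $\gamma_i=c_i\xi^{d^{i-1}}t^{r_i}$ with $c_i>0$, which proves the first claim. From any initial state, $x_i(t)$ is likewise a polynomial in $t$ of degree at most $r_i$. This proves the second.

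For the third, let $x(t)$ be the solution starting at $x$, and set
$$\psi_\lambda(x)=\int_0^\infty e^{-\lambda t}g(x(t))\,dt=\sum_{j<N}\lambda^{-j-1}\mathcal L^jg(x).$$
The sum gives the identity and the degree bound $d+(N-1)(d-1)=D$. Since $g(x(t))=\big(\sum_{j\le M}h_j(x)t^j/j!\big)^2$, the integral is a quadratic form in the $h_j$. Its matrix is the Gram matrix of the linearly independent functions $t^j/j!$ for the weight $e^{-\lambda t}$, which is positive definite. ∎

### 4.3. The lower bound

**Theorem 2 (Exact degree of the encoding).** *Let $n=m+1\ge3$ and let $d\ge2$ be even. Extend (3) by*
$$\dot z=z-g.$$
*Let $\mathcal I=z$, $\mathcal U=\|x\|^2+(z-3)^2-1$ and $\mathcal X=[-4,4]^n$. Then:*

1. *$B=z$ is an invariant barrier certificate with $N_{B,f}=N$. It is also a first-order SOS certificate with constant multipliers.*
2. *Every multiplier certificate on $\mathcal X$, and hence every SOS certificate, has degree at least $D=d^{n-1}$.*
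3. *There is an SOS certificate of degree $D$.*

*Proof.* **Claim 1.** We have
$$-\mathcal LB+B=g,\qquad -B+\mathcal I=0,\qquad B+\mathcal U-1=\|x\|^2+(z-\tfrac52)^2+\tfrac34 .$$
All three are SOS. By Grönwall's inequality $\{B\le0\}$ is invariant, so $B$ is an invariant barrier certificate.

Moreover, $\mathcal L^iB=z-\sum_{j<i}\mathcal L^jg$. Hence $\mathcal L^{N+1}B=\mathcal L^NB$, and $N_{B,f}\le N$. At $(e_1,0)$, Lemma 2 shows that $B,\dots,\mathcal L^{N-1}B$ vanish and $\mathcal L^NB$ does not. So $N_{B,f}=N$.

**Claim 2.** Suppose $P$ is a multiplier certificate with $\deg P<D$. The trajectory from $(\xi e_1,z_0)$ has $x(t)=\gamma(\xi,t)$ and

$$z(t)=e^t\Big(z_0-c\,\xi^D\int_0^te^{-s}s^{N-1}ds\Big). \tag{4}$$

Take $z_0=\xi^{D-1/2}$ with $\xi>0$ small. For $t\ge0$ the integral is at most $(N-1)!$, so $z(t)\ge\frac12z_0e^t$. Thus $z$ first reaches $3$ at a time $O(\log(1/\xi))$. Up to that time, $\|x(t)\|$ is at most $\xi$ times a polynomial in $\log(1/\xi)$. The trajectory therefore reaches $\mathcal X_u$ within $\mathcal X$, and
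$$P(\xi e_1,0)\le0<P(\xi e_1,\xi^{D-1/2}).$$
As $P$ is Lipschitz on $\mathcal X$, we get $P(\xi e_1,0)=O(\xi^{D-1/2})$. The left side is a polynomial in $\xi$ of degree at most $D-1$, so it vanishes identically.

Now fix $\xi=1/2$ and $p=(\xi e_1,0)$. The restriction of $P$ to $\{z=0\}$ is nonpositive near $p$ and zero at $p$, so its gradient vanishes there. Since $m\ge2$, the vector $f(p)$ is parallel to this hyperplane. Hence $\mathcal LP(p)=0$, and by Theorem 1, $P$ vanishes on the trajectory through $p$.

By (4), on this trajectory $z(t)$ is a polynomial in $t$ plus a nonzero multiple of $e^t$. It is therefore transcendental over $\mathbb R(t)$. It follows that $P(\gamma(\xi,t),Z)$ is the zero polynomial in $(t,Z)$. Taking $t=0$ and $Z=3$ gives a zero of $P$ in $\mathcal X_u$, a contradiction.

**Claim 3.** Choose $\delta\in(0,1]$ so small that $P=z-\delta\psi_2$ is positive on $\mathcal X_u$. Putinar's theorem gives the constraint for $\mathcal X_u$ with a small $\epsilon>0$. The constraint for $\mathcal X_0$ holds because $-P+\mathcal I=\delta\psi_2\in\Sigma$. Further,
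$$\mathcal LP=P-q,\qquad q=(1-\delta)g+\delta\psi_2 .$$
Here $q$ is a positive definite quadratic form in $h_0,\dots,h_M$, which gives (1) for $i=1$.

Since $\mathcal Lh_j=h_{j+1}$ and $h_{M+1}=0$, every $\mathcal L^jq$ is a quadratic form in the same polynomials. For $i\ge2$ and a sufficiently large constant $C$, we thus have
$$-\mathcal L^iP+(1+C)P-C\,\mathcal LP=Cq+\sum_{j<i}\mathcal L^jq\in\Sigma .$$
So $P$ is an SOS certificate of degree at most $D$. By Claim 2, its degree is exactly $D$. ∎

**Remark 1.** For $d=2$ the system is quadratic with coefficients in $\{0,\pm1\}$. The convex condition of Kong et al. [3] verifies it with Gram matrices of order $n+1$. In the full monomial basis used in [1], a feasible instance of the complete encoding needs Gram matrices of order at least $\binom{n+2^{n-2}}{n}=2^{\Omega(n^2)}$.

### 4.4. Initial and unsafe balls

In Theorem 2 the initial set touches $\{B=0\}$. The exponential gap does not depend on this.

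**Theorem 3 (Two balls).** *Let $n=m+2\ge4$ and let $d\ge2$ be even. Extend (3) by*
$$\dot y=1-y^2,\qquad \dot z=yz-g.$$
*Let $\mathcal X_0$ and $\mathcal X_u$ be the unit balls around $(x,y,z)=(0,-1,-3)$ and $(0,1,3)$, each given by $\|\cdot-a\|^2-1\le0$. Let $\mathcal X=[-4,4]^n$. Then $z$ is a first-order SOS certificate, but every multiplier certificate on $\mathcal X$ has degree greater than $d^{n-2}-d$.*

*Proof.* For $B=z$, take $v_{1,0}=y$ and $\sigma=\sigma'=\epsilon=1$.

Let $P$ be a multiplier certificate with $\deg P\le D-d$. The function $F(t)=\int_0^ts^{N-1}/\cosh s\,ds$ is bounded on $\mathbb R$. For each constant $a$, the system has the solution
$$x=\gamma(\xi,t),\qquad y=\tanh t,\qquad z=\big(a-c\,\xi^DF(t)\big)\cosh t.$$

Fix $t_0\in[-1,1]$, let $\xi>0$ be small, and choose $a$ so that $z(t_0)=\xi^{D-1/2}$. Then $z$ stays positive and first reaches $3$ at a time $\Theta(\log(1/\xi))$. At that time $(x,y)$ is close to $(0,1)$, so the solution reaches $\mathcal X_u$ within $\mathcal X$. Likewise, the solution with $z(t_0)=-\xi^{D-1/2}$ reaches $\mathcal X_0$ within $\mathcal X$ in backward time. At time $t_0$, therefore, $P$ is positive on the first solution and nonpositive on the second. Hence
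$$R(\xi,t):=P(\gamma(\xi,t),\tanh t,0)=O(\xi^{D-1/2})\quad\text{for each }t\in[-1,1].$$

The function $R$ is a polynomial in $\xi$ with coefficients analytic in $t$. Its coefficients of $\xi^0,\dots,\xi^{D-1}$ thus vanish on $[-1,1]$. At $p=(\xi e_1,0,0)$ we have $\dot z=0$, so
$$R(\xi,0)=P(p),\qquad \partial_tR(\xi,0)=\mathcal LP(p).$$
Both have degree at most $\deg P+d-1<D$ in $\xi$, so both vanish. For small $\xi>0$, Theorem 1 now gives
$$P\big(\gamma(\xi,t),\ \tanh t,\ -c\,\xi^DF(t)\cosh t\big)=0 .$$

Continue this identity analytically along loops from $t=0$ around $i\pi/2$. The integrand of $F$ has a simple pole there, so each turn adds the same nonzero constant to $F$. The polynomial $Z\mapsto P(\xi e_1,0,Z)$ thus has infinitely many complex zeros. But it is positive at $Z=\xi^{D-1/2}$, a contradiction. ∎

## 5. The cost of the first-order constraint

Section 4 suggests deleting the constraints with $i\ge2$. We now show that an exponential gap to Definition 1 remains.

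We use the cubic
$$b(u,z)=z^3-z^2-u^2 .$$
Its real zero set consists of the branch

$$(u,z)=\big(\theta(1+\theta^2),\ 1+\theta^2\big),\qquad\theta\in\mathbb R, \tag{5}$$

and the isolated point $(0,0)$, which corresponds to $\theta=\pm i$. Since $b\le0$ for $z\le1$, this point is interior to $\{b\le0\}$. The dynamics below force a certificate of low degree to vanish on the branch. It then also vanishes at the isolated point, where the multiplier inequality fails.

**Theorem 4 (Invariance versus comparison).** *Let $n=m+2\ge4$. Extend (3), with $d=2$, to a quartic system by*
$$\dot u=g\,(1+u)(1+z),\qquad \dot z=(1-x_1)\,b-g\,(1+z).$$
*Let $\mathcal I=b$, let $\mathcal X_u$ be the unit ball around $(x,u,z)=(0,0,3)$, and let $\mathcal X=[-4,4]^n$. Then $b$ is an invariant barrier certificate, and the least degree of a comparison certificate on $\mathcal X$ is exactly $D=2^{n-2}$.*

*Proof.* **Invariance.** Write $b_z=3z^2-2z$. Then

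$$\mathcal Lb=(1-x_1)\,b_z\,b-g\,(1+z)\big(b_z+2u(1+u)\big). \tag{6}$$

If $b>0$, then $z>1$ and $b_z>1$. As $2u(1+u)\ge-\frac12$, it follows that

$$\mathcal Lb\le(1-x_1)\,b_z\,b-g\qquad\text{where }b>0. \tag{7}$$

By Grönwall's inequality, $\{b\le0\}$ is invariant. On $\mathcal X_u$ we have $z\ge2$ and $|u|\le1$, so $b\ge3$. Thus $b$ is an invariant barrier certificate.

**Lower bound.** Suppose $P_1,\dots,P_r$ is a comparison certificate of degree less than $D$.

*Step 1: states just above the branch reach $\mathcal X_u$.* Let $(u_0,z_0)$ lie on (5) with $|u_0|\le\frac14$. Start at $(\xi e_1,u_0,z_0+\xi^{D-1/2})$ with $\xi>0$ small. Initially $b\ge\xi^{D-1/2}$.

Put $T=4D\log(1/\xi)$. On $[0,T]$, Lemma 2 gives $g\le\xi^{D-1/4}$ and $\|x\|=o(1)$ as $\xi\to0$. While $|u|\le\frac12$, $z\le3$ and $b\ge\xi^{D-1/2}$, equation (6) yields
$$\dot b\ge\tfrac12b-O(g)\ge\tfrac14b .$$
So $b$ keeps growing and $z$ stays above $1$. Meanwhile $u$ changes by only $O(T\xi^{D-1/4})=o(1)$.

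If $z$ stayed below $3$ until time $T$, we would get $b\ge\xi^{-1/2}$. This is impossible, since $b\le18$ for $z\le3$. Hence $z$ reaches $3$, and the trajectory reaches $\mathcal X_u$ within $\mathcal X$.

*Step 2: some component vanishes at the isolated point.* Fix $(u_0,z_0)$ as above. By Step 1, one and the same $P_k$ is positive at the starting state for a sequence of values $\xi\to0$. It is nonpositive at $(\xi e_1,u_0,z_0)\in\mathcal X_0$. So $P_k(\xi e_1,u_0,z_0)=O(\xi^{D-1/2})$ along the sequence. As $\deg P_k<D$, this polynomial in $\xi$ vanishes identically.

Some index $k$ serves for infinitely many points $(u_0,z_0)$. For this $k$, substituting (5) into $P_k(\xi e_1,u,z)$ gives the zero polynomial in $(\xi,\theta)$. Setting $\theta=i$, we obtain
$$P_k(\xi e_1,0,0)=0\quad\text{for all }\xi .$$
On the other hand, the polynomial $R(\xi,t,u,z)=P_k(\gamma(\xi,t),u,z)$ is nonzero, because it takes a positive value with $t=0$.

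*Step 3: this component vanishes on a family of trajectories.* For $0<\xi<2$, the point $(\xi e_1,0,0)$ is interior to $\mathcal X_0\cap\mathcal X$. Let $\beta(t)$ be the value of $P_k$ on the trajectory through it. Near $t=0$ we have $\beta\le0$ and $\beta'\le-C\beta$, so $e^{Ct}\beta$ is nonincreasing. As $\beta(0)=0$, it follows that $\beta=0$ for small $t\le0$. By analyticity, $\beta\equiv0$.

*Step 4: no nonzero polynomial does so.* Write $R=(\xi-1)^\mu R_1$, where $R_1(1,t,u,z)$ is a nonzero polynomial. By Step 3, $R_1$ vanishes on the above trajectories for $\xi\ne1$. By continuous dependence on $\xi$, it also vanishes near $t=0$ on the trajectory with $\xi=1$. That trajectory is explicit:
$$1+z(t)=\exp\Big(-\frac{c\,t^{D-1}}{D-1}\Big),\qquad 1+u(t)=e^{-z(t)} .$$
These functions are entire, so $R_1(1,t,u(t),z(t))=0$ for all real $t$.

Let $t\to-\infty$. Since $D-1$ is odd, $1+z$ grows faster than every power of $|t|$, and $1+u$ decays faster than every negative power of $1+z$. Distinct monomials in $t$, $1+z$ and $1+u$ thus have distinct orders of growth. In a nonzero polynomial one of them dominates, a contradiction.

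**Upper bound.** Let $\lambda=\max_{\mathcal X}|(1-x_1)b_z|$. Take $P=b-\delta\psi_\lambda$, with $\delta\in(0,1]$ so small that $P>0$ on $\mathcal X_u$. Then $P\le0$ on $\mathcal X_0$ and $\deg P\le D$.

At points of $\mathcal X$ with $b>0$, (7) gives
$$\mathcal LP\le\lambda b-g-\delta(\lambda\psi_\lambda-g)\le\lambda P .$$
At points with $b\le0$, we have $|P|=|b|+\delta\psi_\lambda$. Since $g=h_0^2=O(\psi_\lambda)$, equation (6) gives $\mathcal LP=O(|P|)$ there. So $\mathcal LP\le C|P|$ on $\mathcal X$, and $P$ is a comparison certificate by the argument of Lemma 1. ∎

**Remark 2.** By (7), $b$ does satisfy a multiplier inequality on $\{b>0\}$. Theorem 4 concerns conditions that also impose the inequality inside the invariant, as all those listed after Definition 4 do. Localizing the SOS constraint to $\{B\ge0\}$ by a term $-\sigma B$ does not escape the bound, because that term is absorbed into $vB$.

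## 6. A matching upper bound

In Theorem 2 the least degree equals $\deg B+(d-1)N_{B,f}$. We show that multiplier certificates never need more. The idea is to average $B$ along the flow with a Gaussian weight. This turns a sign change of high order into a simple one.

**Theorem 5 (Removing tangencies).** *Let $\deg f=d\ge1$, let $B$ be an invariant barrier certificate with threshold $N=N_{B,f}$, and let $\mathcal X$ be compact. There are real constants $a_0,\dots,a_N$ such that $P=\sum_{j\le N}a_j\mathcal L^jB$ is a multiplier certificate on $\mathcal X$. In particular,*
$$\deg P\le\deg B+(d-1)N .$$

*Proof.* *Step 1: a functional on univariate polynomials.* Let $V$ be the space of real polynomials in $s$ of degree at most $N$, with norm $\|T\|=\sum_{j\le N}|T^{(j)}(0)|$. Let $\mathcal C$ consist of the $T\in V$ of norm one for which there are no $s<s'$ with $T(s)<0<T(s')$. Let $\mathcal C_0$ consist of the $T\in\mathcal C$ that are nonpositive on $[0,\infty)$. Both sets are compact.

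Let $G$ be a standard Gaussian variable. By equivalence of norms, there is a constant $H$ with $(\mathbb E\,Q(G)^2)^{1/2}\le H\,\mathbb E|Q(G)|$ for all $Q\in V$. Choose $\tau>0$ with $H\Pr(G<-\tau)^{1/2}<\frac12$, and define
$$\ell(T)=\mathbb E\,T(\tau+G).$$

For $T\in\mathcal C_0$ and $Q=T(\tau+\cdot)$, the Cauchy–Schwarz inequality gives

$$\ell(T)\le-\mathbb E|Q(G)|+2\,\mathbb E\big[|Q(G)|\,\mathbf 1_{G<-\tau}\big]<0. \tag{8}$$

Next let $T\in\mathcal C$ with $\ell(T)=0$. Then $T$ takes both signs, so there is an $s_0$ with $(s-s_0)T(s)\le0$ for all $s$. Gaussian integration by parts gives
$$\ell(T')=\mathbb E\big[G\,T(\tau+G)\big]=\mathbb E\big[(\tau+G-s_0)\,T(\tau+G)\big]<0 .$$
By compactness, there are $\Lambda,\kappa>0$ with

$$\Lambda|\ell(T)|-\ell(T')\ge2\kappa\qquad\text{for all }T\in\mathcal C. \tag{9}$$

*Step 2: rescaled Taylor polynomials approach $\mathcal C$.* For $x\in\mathcal X$ and $0<\varepsilon\le1$, put
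$$T_{x,\varepsilon}(s)=\sum_{j\le N}\varepsilon^j\mathcal L^jB(x)\,\frac{s^j}{j!}.$$
We claim that the distance from $T_{x,\varepsilon}/\|T_{x,\varepsilon}\|$ to $\mathcal C$ tends to zero as $\varepsilon\to0$, uniformly over those $x\in\mathcal X$ with $T_{x,\varepsilon}\ne0$. We claim the same for $\mathcal C_0$ when $x\in\mathcal X_0\cap\mathcal X$.

It suffices to consider sequences $x_k$ and $\varepsilon_k\to0$ for which the normalized polynomials converge to some $T$, and to show that $T$ lies in the stated set. Let $\varphi_t$ denote the flow, and put
$$\beta_k(s)=B(\varphi_{\varepsilon_ks}(x_k))/\|T_{x_k,\varepsilon_k}\|.$$
Fix $R>0$. For large $k$ and $|s|\le R$, the trajectory exists and stays in a fixed compact neighbourhood of $\mathcal X$. On that neighbourhood, ideal membership gives a constant $A$ with

$$|\mathcal L^{N+1}B|\le A\sum_{j\le N}|\mathcal L^jB| . \tag{10}$$

Hence $|\beta_k^{(N+1)}|\le A\varepsilon_k\sum_{j\le N}|\beta_k^{(j)}|$ on $[-R,R]$. The last sum equals $1$ at $s=0$, so by Grönwall's inequality it is bounded on $[-R,R]$ independently of $k$. Thus $\beta_k^{(N+1)}\to0$ uniformly, and Taylor's formula gives $\beta_k\to T$ on $[-R,R]$.

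Since $\{B\le0\}$ is invariant, $\beta_k$ never passes from a negative to a positive value. As $R$ is arbitrary, $T\in\mathcal C$. If all $x_k$ lie in $\mathcal X_0$, then $\beta_k\le0$ on $[0,R]$, so $T\in\mathcal C_0$.

*Step 3: the certificate.* Let $P(x)=\ell(T_{x,\varepsilon})$. This is a constant linear combination of $B,\dots,\mathcal L^NB$. It tends to $B$ uniformly on $\mathcal X$ as $\varepsilon\to0$. For small $\varepsilon$ it is therefore positive on the compact set $\mathcal X_u\cap\mathcal X$. By (8) and Step 2, it is nonpositive on $\mathcal X_0\cap\mathcal X$ for small $\varepsilon$.

Differentiating and using (10), we get, uniformly on $\mathcal X$,
$$\varepsilon\mathcal LP(x)=\ell(T_{x,\varepsilon}')+\varepsilon^{N+1}\mathcal L^{N+1}B(x)\,\frac{\ell(s^N)}{N!}=\ell(T_{x,\varepsilon}')+O(\varepsilon)\|T_{x,\varepsilon}\| .$$
By (9) and Step 2, we can fix $\varepsilon$ so small that also

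$$\Lambda|P(x)|-\varepsilon\mathcal LP(x)\ge\kappa\|T_{x,\varepsilon}\|\qquad\text{for all }x\in\mathcal X. \tag{11}$$

Where $T_{x,\varepsilon}=0$, both sides vanish. Inequality (11) gives (2) for $i=1$.

For $i\ge2$, the polynomial $\mathcal L^iP$ lies in the ideal generated by $B,\dots,\mathcal L^NB$. So $|\mathcal L^iP(x)|=O(\|T_{x,\varepsilon}\|)$ on $\mathcal X$. By (11) this is $O(|P|+|\mathcal LP|)$, which gives (2). ∎

**Corollary 1 (Trade-off between degree and order).** *For every even $d\ge2$ and $n\ge3$, the problem of Theorem 2 attains the degree bound of Theorem 5. Every invariant barrier certificate $B$ of that problem satisfies*
$$\deg B+(d-1)N_{B,f}\ge d^{\,n-1}.$$

*Proof.* Apply Theorem 5 to $B$, and then Claim 2 of Theorem 2. Equality holds for $B=z$. ∎

For this problem, even Definition 1 itself needs either an exponential degree or exponentially many Lie derivatives.

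## 7. Related work

The closest work is that of Wang et al. [1], which builds on the invariance criterion of Liu, Zhan and Zhao [8]. They state that (1) strengthens Definition 1, and their branch-and-bound algorithm samples and checks candidates for this reason. They do not quantify the loss. Our results are consistent with their soundness and weak completeness theorems.

The soundness of $\mathcal LB\le vB$ is well known; Platzer and Tan [10] derive it as the Darboux inequality rule. Ghorbal, Sogokon and Platzer [11] compare invariance proof rules on a given candidate set. Sogokon et al. [7] compare scalar and vector certificates. Our bounds differ in being quantitative and in ranging over all certificates for a safety problem.

Degree lower bounds are known for SOS representations of a fixed polynomial [12] and for Positivstellensatz refutations [13]. The latter use repeated squaring, the device behind (3). High-order contact between trajectories and polynomials is the subject of multiplicity estimates [14]. For Lyapunov functions, negative results on degree appear in [15, 16]. Bournez [17] shows that, unless P = PSPACE, no constant bounds the degree of safety certificates for a family of systems that simulate space-bounded computation. In our examples an invariant barrier certificate of degree at most three exists, so the growth is caused by the proof rule alone. We know of no earlier exponential separation of this kind between barrier-certificate conditions.

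Theorem 5 borrows two ideas. Adding Lie derivatives to a weak certificate is a standard way to construct strict Lyapunov functions [18]; see also [19]. The sign argument in its first step is the one-crossing case of the variation-diminishing property of the Gaussian kernel [20].

## 8. Conclusion

The invariant barrier-certificate condition can admit certificates of exponentially lower degree than the comparison conditions. Its sufficient SOS encoding does not inherit this advantage, and can need exponentially higher degree than a convex first-order condition. Since the first constraint in (1) is sound by itself, the others should be omitted. Recovering the rest of the lost strength requires an encoding outside Definition 4.

Three questions remain open here.

1. Theorem 5 provides bounded multipliers. We have no corresponding general bound for SOS certificates.
2. Our bound is tight in terms of $N_{B,f}$. Known general bounds on this threshold [21] are far above $d^{n-1}$, so the worst case in terms of $n$ and $d$ alone is not determined.
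3. In our examples, reachable states come arbitrarily close to states that lead to the unsafe set. We do not know whether exponential gaps also occur for robustly safe problems.
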